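# Steering the posterior with heterogeneous data: limits of Bayesian order-based learning of multiple DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Taskin showed that heterogeneous datasets can identify a shared causal ordering of $p$ variables up to two permutations, and that the Bayes factors of their order-based posterior diverge. We show that this posterior can nevertheless converge to an arbitrary ordering. For any target ordering, we construct 14 Gaussian DAG models whose joint posterior has exactly the two correct modes, yet concentrates at vanishing Kendall distance from the target as $p\to\infty$. Each source alone gives a consistent posterior. With prior weight $p^{-c_0}$ per edge, the result holds for all $c_0$ between a large constant and $(1-\epsilon)p$, and all sample sizes above a constant times $c_0\log p$. Our DAGs have components of at most three nodes, and for such models $c_0\ge p$ restores concentration. Under the essential-arrow condition of Chang and Taskin, four sources can reverse the ordering when $c_0$ exceeds a large constant and is $o(p/\log p)$. Finally, on a 14-source example with $c_0\ge p$, every Metropolis–Hastings algorithm with a symmetric proposal has mixing time at least $p!\,e^{-O(p)}$.

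## 1 Introduction

We study Bayesian inference on a causal ordering shared by several directed acyclic graph (DAG) models. Each of $K$ sources supplies observational data on the same $p$ variables, and the sources may have different DAGs. One source determines its DAG only up to Markov equivalence, but different sources exclude different orderings. Chang and Taskin (2026) proved that, under a condition on essential arrows, only two orderings maximize the joint score. For Gaussian data, they also proved that the Bayes factor of a maximizer against any non-maximizing ordering diverges in high dimensions.

These are statements about modes and pairs of orderings. In practice the posterior is used through averages, such as edge inclusion probabilities and the mean rank correlation with the true ordering. One would therefore like to strengthen the results to posterior concentration. Concentration is known for Gaussian DAGs with a given ordering (Cao et al., 2019) and for posteriors on equivalence classes (Zhou and Chang, 2023). Chang et al. (2024) proved it for an order-based posterior under a minimum-trace condition, using a score that is not score equivalent.

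We show that no such strengthening holds for the joint posterior, even in the weak sense of positive rank correlation. Fourteen sources can steer the posterior to any prescribed ordering while leaving its two modes correct (Theorem 1). The sources are faithful, share the true ordering, and are disjoint unions of three-node graphs and isolated nodes. The failure occurs for every sufficiently large sample size and for all edge penalties $c_0$ from a large constant up to $(1-o(1))p$. If the essential-arrow condition is imposed, four sources reverse the ordering for $c_0$ up to a small multiple of $p/\log p$ (Theorem 2). For models of our type, the first range is sharp including its constant, and the second is sharp in order (Proposition 2).

The starting point is a known effect. A uniform prior on orderings favors DAGs that are consistent with many orderings (Friedman and Koller, 2003; Eaton and Murphy, 2007; Ellis and Wong, 2008). This bias motivated partition MCMC (Kuipers and Moffa, 2017) and is discussed by Agrawal et al. (2018), while order-based methods remain in use for multiple datasets (Li and Zhou, 2024; Taskin et al., 2026). A counting bias could simply leave the posterior diffuse. Our contribution is to show that, with a bounded number of sources, it can select any ordering at all.

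We also examine computation. Chang and Taskin motivate their random-to-random (R2R) proposal by the existence of monotone paths for a single source. In our models such paths exist for the joint score and have fewer than $p$ steps. Even so, when $c_0\ge p$ makes the posterior concentrate correctly, no symmetric proposal improves on exhaustive search by more than a factor $e^{O(p)}$ in the worst case (Theorem 3). Section 2 gives the combinatorial construction, Section 3 the statistical results, and Section 4 the computational bound. All proofs are in the supplement.

## 2 Steering orderings with heterogeneous data sources

### 2.1 Preliminary

Let $\mathbb S^p$ be the set of orderings of $[p]=\{1,\dots,p\}$, where $\sigma(i)$ is the node in position $i$. We write $x\prec y$ when $x$ comes before $y$ in the ordering under discussion. Label the nodes so that the true ordering is $\sigma^*=(1,\dots,p)$, and put
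$$\sigma^\dagger=(2,1,3,\dots,p),\qquad \mathcal S^*=\{\sigma^*,\sigma^\dagger\}.$$
The Kendall distance $\operatorname{dist}(\sigma,\sigma')$ is the fraction of node pairs that $\sigma$ and $\sigma'$ order differently. Kendall's rank correlation equals $1-2\operatorname{dist}(\sigma,\sigma')$.

**Definition 1 (Triple model).** A *triple* is a DAG on three nodes of one of two types.

- A *path* $\langle y,x,z\rangle$, where $z>x$, has the edge $x\to z$ and an edge between $x$ and $y$ directed toward the larger label. An ordering *violates* it if $x$ is the last of the three nodes.
- A *collider* $[y,z;x]$, where $y,z<x$, has the edges $y\to x\leftarrow z$. An ordering *violates* it if $x$ is not the last of the three nodes.

A *triple model* consists of DAGs $G^{(1)},\dots,G^{(K)}$ on $[p]$, each a vertex-disjoint union of triples and isolated nodes. Source $k$ follows the linear Gaussian structural equations of $G^{(k)}$, with all edge weights and error variances equal to one.

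Let $N(\sigma)$ count the triples violated by $\sigma$ over all sources, and let $\mathcal M=\{\sigma:N(\sigma)=0\}$. An ordering leaves a triple unviolated exactly when it is consistent with a DAG Markov equivalent to that triple. Hence $\mathcal M$ is the set of maximizers of the joint scores of Chang and Taskin. It always contains $\mathcal S^*$, because both members of $\mathcal S^*$ put the largest label of each triple last.

The essential arrows of a triple model are the edges of its colliders. The sufficient condition of Chang and Taskin (2026, Theorem 1) for $\mathcal M=\mathcal S^*$ is the following.

**(E)** Each of the arrows $1\to3$ and $x\to x+1$, for $2\le x<p$, is essential in some source.

**Example 1 (A chain of colliders).** Distribute the colliders $[x-1,x;x+1]$, for $2\le x<p$, among three sources according to $x \bmod 3$. Then (E) holds. However, every interleaving of $(1,\dots,\lfloor p/2\rfloor)$ with $(\lfloor p/2\rfloor+1,\dots,p)$ violates at most two triples. Exponentially many orderings are thus nearly optimal.

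### 2.2 Steering by three-node constraints

To favor a particular wrong ordering, we use constraints that the true ordering satisfies in one way and the target satisfies in another. A path $\langle y,x,z\rangle$ requires $x\prec y$ or $x\prec z$. This is an OR precedence constraint (Möhring et al., 2004), familiar from elimination orderings (Eppstein, 2014). We arrange that few orderings can use the second alternative often. The construction borrows random expanders (Pinsker, 1973) and the device of lowering degrees by replacing a node with a chain (Alwen et al., 2017).

Let $U\subseteq[p]$ have $q$ nodes, and let $\sigma^\circ$ be a target ordering of $U$. Fix an integer $L\ge4$ and a real number $Q\ge2$, and set
$$D=2L^2,\qquad M=2L^2\log(16eQ),\qquad B=\big\lceil eL^2(32eQ)^{2L^2}\big\rceil. \tag{1}$$
Let $m$ be a positive multiple of $BL$ such that
$$a:=\frac{q}{Lm}\ge 8BDL. \tag{2}$$

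1. **Layers.** Cut $\sigma^\circ$ into consecutive segments $V_1,\dots,V_L$ of sizes $\lfloor q/L\rfloor$ or $\lceil q/L\rceil$.
2. **Clusters and blocks.** List $V_\ell$ by increasing label. Cut this list into consecutive *clusters* $C_{\ell,1},\dots,C_{\ell,m}$ of sizes $\lceil a\rceil$ or $\lfloor a\rfloor$, the larger ones first. Group the clusters of each layer into *blocks* of $B$ consecutive clusters.
3. **Links.** For a cluster with nodes $x_1<\dots<x_s$, the *links* are the colliders $[x_{i-1},x_i;x_{i+1}]$ for $2\le i<s$.
4. **Ports and cores.** The *entry ports* of this cluster are $x_2,\dots,x_{2BD+1}$, and its *exit ports* are its last $BD$ nodes. The nodes between the entry and exit ports form its *core*.
5. **Watchers.** Take a bipartite graph $H$ on two copies of $[m]$, with degrees at most $D$, in which any two sets of $m/L$ vertices on opposite sides are joined by an edge (Lemma A2). Say that $C_{\ell+1,j'}$ *watches* $C_{\ell,j}$ if $(j,j')\in H$.
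6. **Switches.** For each cluster $X$, each watcher $Y$ of $X$, and each later cluster $Z$ in the block of $X$, add one path $\langle y,x,z\rangle$, called a *switch*. Here $x$ is an exit port of $X$, and $y,z$ are entry ports of $Y,Z$. No port is used twice.

There are enough ports, since a cluster plays each of the roles $X,Y,Z$ at most $BD$ times. Each switch has $z>x$, as Definition 1 requires. The switches are vertex-disjoint and fit in one source, and the links fit in three. An ordering that lists the layers in the order $V_1,\dots,V_L$ violates no switch.

Let $N_0(\sigma)$ count the violated links and switches. The next lemma bounds the total weight of the orderings far from the target.

**Lemma 1.** Assume (1) and (2). For every $w\ge Ma$,
$$\sum_{\sigma:\ \operatorname{dist}(\sigma,\sigma^\circ)>7/L}e^{-wN_0(\sigma)}\le q!\,(Qa)^{-q},$$
where the sum is over orderings of $U$.

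*Proof.* Given in Section A2 of the supplement.

The factor $a^{-q}$ is roughly the cost of keeping each cluster in increasing order. Sorting the layers costs only a further $L^{-q}$, whereas $Q$ may be taken much larger than $L$.

## 3 Limits of Bayesian order-based joint structure learning

### 3.1 Model specification

We use the posterior of Chang and Taskin. Fix $\alpha\in(0,1)$, $\gamma>0$, $\kappa\ge0$ and an in-degree bound $d\ge2$. All constants below may depend on these four numbers. Each source provides $n$ independent observations. Put
$$\lambda=c_0\log p+\tfrac12\log(1+\alpha/\gamma),\qquad \nu=(\alpha n+\kappa)/2.$$
Let $\widehat\omega^{(k)}_j(S)$ be the residual variance from regressing variable $j$ on the variables $S$ in source $k$. The score of a DAG $G$ is
$$\phi^{(k)}(G)=\sum_{j=1}^p\phi_j^{(k)}(\mathrm{Pa}_j(G)),\qquad \phi_j^{(k)}(S)=-\lambda|S|-\nu\log\big(n\widehat\omega^{(k)}_j(S)\big).$$
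Let $\widehat G^{(k)}_\sigma$ maximize $\phi^{(k)}$ among the DAGs consistent with $\sigma$ that have in-degree at most $d$. The single-source and joint posteriors are
$$\pi^{(k)}(\sigma)\propto\exp\phi^{(k)}(\widehat G^{(k)}_\sigma),\qquad \pi(\sigma)\propto\prod_{k=1}^K\pi^{(k)}(\sigma). \tag{3}$$

We work under the following condition, where $C_*$ is a sufficiently large constant.

**(C)** $K\le p$, $\ c_0\ge C_*$, and $n\ge C_*c_0\log p$.

**Proposition 1.** There is a constant $C_1$ with the following property. For any triple model satisfying (C), with probability at least $1-p^{-1}$:

1. Each $\widehat G^{(k)}_\sigma$ is the minimal I-map of source $k$ for $\sigma$. Moreover,
$$\pi(\sigma)\propto\exp\Big(-\sum_{T\text{ violated by }\sigma}w_T\Big),\qquad w\le w_T\le\lambda, \tag{4}$$
where $w:=\lambda-C_1\log p\ge\lambda/2$, and the numbers $w_T$ do not depend on $\sigma$.
2. Each $\pi^{(k)}$ gives probability at least $1-p^{-2}$ to the event that $\widehat G^{(k)}_\sigma$ is Markov equivalent to $G^{(k)}$.
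3. Replacing the best DAG in (3) by the sum of $e^{\phi^{(k)}(G)}$ over the same DAGs changes every joint posterior probability by a factor between $e^{-1/p}$ and $e^{1/p}$.

*Proof.* Given in Section A3.1 of the supplement.

By part (1), the posterior modes are exactly $\mathcal M$, and a mode has Bayes factor at least $p^{c_0-C_1}$ against every ordering outside $\mathcal M$. By part (2), each source is analyzed consistently on its own.

**Remark 1 (Assumptions).** Triple models are faithful and share the ordering $\sigma^*$. Their covariance matrices are block diagonal, with finitely many possible blocks. Thus their eigenvalues are bounded above and below, their minimal I-maps have in-degree at most two, and all nonzero regression coefficients are bounded away from zero. For fixed $K$, condition (C) together with $\log p=o(n)$ therefore implies assumptions (A1)–(A4) of Chang and Taskin for large $p$.

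### 3.2 High-dimensional results

Our main result shows that correct modes place no restriction on the limit of the posterior.

**Theorem 1.** For every $\delta\in(0,1)$ there are constants $C$ and $p_0$ with the following property. For every $p\ge p_0$ and every $\sigma^\circ\in\mathbb S^p$, there is a triple model with $K=14$ and $\mathcal M=\mathcal S^*$, depending only on $p$, $\delta$ and $\sigma^\circ$, such that under (C), with probability at least $1-p^{-1}$:

1. $\pi\{\sigma\notin\mathcal S^*:\operatorname{dist}(\sigma,\sigma^\circ)>\delta\}\le e^{-p}$.
2. If $c_0\le p-Cp/\log p$, then $\pi(\mathcal S^*)\le e^{-p}$, and hence
$$\pi\{\sigma:\operatorname{dist}(\sigma,\sigma^\circ)>\delta\}\le2e^{-p}.$$

*Proof.* Given in Section A3.2 of the supplement.

The number of sources does not depend on $\delta$, so $\delta$ may tend to zero slowly with $p$. For any fixed $\epsilon>0$ and $c_0\le(1-\epsilon)p$, the posterior then converges in Kendall distance to any prescribed sequence of targets.

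The model of Theorem 1 identifies the ordering mainly through paths. Imposing (E) does not prevent the worst outcome. Write $\sigma^{\rm rev}=(p,\dots,1)$.

**Theorem 2.** For every $\delta\in(0,1)$ there are constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$ and $C_*\le c_0\le cp/\log p$. There is a triple model with $K=4$ that satisfies (E), depending only on $p$, $\delta$ and $\lambda$, such that under (C), with probability at least $1-p^{-1}$,
$$\pi\{\sigma:\operatorname{dist}(\sigma,\sigma^{\rm rev})>\delta\}\le e^{-p}.$$

*Proof.* Given in Section A3.3 of the supplement.

Three of these sources are those of Example 1, and the fourth consists of switches. Letting $\delta\to0$ slowly, the posterior mean rank correlation with $\sigma^*$ tends to $-1$ whenever $C_*\le c_0=o(p/\log p)$.

The error passes to edge directions. The true positive rate of an estimated DAG is the fraction of the true directed edges that it contains.

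**Corollary 1.** In the setting of Theorem 2, one can add a fifth source with $2\lfloor p/3\rfloor$ edges such that, with probability at least $1-p^{-1}$, the following holds. The mean true positive rate of $\widehat G^{(5)}_\sigma$ is $1/2+O(p^{-2})$ under $\pi^{(5)}$, and at most $10\delta+e^{-p}$ under the joint posterior.

*Proof.* Given in Section A3.4 of the supplement.

Among triple models, the range of $c_0$ in Theorem 1 is sharp up to a factor $1+o(1)$, and that in Theorem 2 is sharp up to a constant factor.

**Proposition 2.** For large $p$ and any triple model satisfying (C), with probability at least $1-p^{-1}$:

1. If $c_0\ge p$, then $\pi(\mathcal M)\ge1-e^{-p/2}$.
2. If (E) holds and $c_0\ge2p/\log p$, then $\pi(\mathcal S^*)\ge1-e^{-p/2}$.

*Proof.* Given in Section A3.5 of the supplement.

**Remark 2 (More data and model averaging).** The theorems impose no upper bound on $n$. A violated triple is fitted exactly at the price of one extra edge, so its cost is at most $\lambda$ at every sample size. By Proposition 1(3), averaging over DAGs in the manner of Friedman and Koller (2003), with the same score, does not help either.

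**Remark 3 (Scope).** These are worst-case asymptotic results, and our value of $p_0$ is very large. We have not computed $C_*$, so we make no claim about a particular small value such as $c_0=3$. The results do not contradict the theorems of Chang and Taskin, and they do not address the random DAGs in their simulations.

## 4 Computation of the posterior distribution

Taking $c_0\ge p$ repairs the posterior in Theorem 1, but sampling remains hard. An R2R move removes one node from an ordering and reinserts it elsewhere. We first record that the joint score has short monotone paths under these moves.

**Proposition 3.** Whenever (4) holds for a triple model, every ordering is joined to $\sigma^*$ by at most $p-1$ R2R moves along which $\pi$ does not decrease.

*Proof.* Given in Section A4.1 of the supplement.

For a Markov kernel $P$ on $\mathbb S^p$, define
$$\Gamma(P)=\sum_{\sigma\notin\mathcal S^*}P(\sigma,\mathcal S^*).$$
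A Metropolis–Hastings algorithm with a symmetric proposal has $\Gamma(P)\le2$, even if the proposal is global and depends on the data. Any kernel restricted to R2R moves, including an informed one, has $\Gamma(P)\le2(p-1)^2$. The mixing time is the first time at which the total variation distance from $\pi$ is at most $1/4$ for every initial state.

**Theorem 3.** Fix $\delta$, take a model from Theorem 1, and assume (C). There is a constant $C_2$ such that, for large $p$ and with probability at least $1-p^{-1}$, every kernel $P$ with stationary distribution $\pi$ satisfies the following.

1. Started from $\pi$ conditioned on $\sigma\notin\mathcal S^*$, the chain visits $\mathcal S^*$ within $t$ steps with probability at most $t\,\Gamma(P)\,C_2^p/p!$.
2. If $c_0\ge p$, its mixing time is at least $p!/(2\Gamma(P)C_2^p)$.

*Proof.* Given in Section A4.2 of the supplement.

The hitting bound is sharp up to the exponential factor. Indeed, proposals to a mode are always accepted, so independent uniform proposals reach $\mathcal S^*$ in at most $p!/2$ steps on average. Proposition 3 and Theorem 3 together show that extending the monotone-path result of Chang and Taskin to the joint score cannot by itself yield rapid mixing.

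---

# Supplementary material

## A Proofs

### A1 Preliminary lemmas

Under a uniformly random ordering, the relative orders of disjoint node sets are independent and uniform. We also use $s!\ge(s/e)^s$ and the multinomial bound
$$\frac{(\sum_i n_i)!}{\prod_i n_i!}\le\prod_i\theta_i^{-n_i}\qquad\text{for }\theta_i>0,\ \sum_i\theta_i\le1. \tag{A1}$$

The first lemma is the usual encoding by rising sequences (Bayer and Diaconis, 1992).

**Lemma A1.** At most $(j+1)^s$ orderings of $x_1,\dots,x_s$ fail at most $j$ of the relations $x_i\prec x_{i+1}$.

*Proof.* Cut the sequence $x_1,\dots,x_s$ at the failed relations. This gives at most $j+1$ segments, each appearing in its own order. Record for each position the index of the segment occupying it. This word determines the segment lengths, and hence the ordering. ∎

**Lemma A2.** If $L$ divides $m$, the graph $H$ of Section 2.2 exists.

*Proof.* Take the union of $D=2L^2$ independent uniform perfect matchings. One matching has no edge between two given sets of size $m/L$ with probability at most $(1-1/L)^{m/L}\le e^{-m/L^2}$. There are at most $4^m$ pairs of sets, and $4^me^{-2m}<1$. ∎

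### A2 Proofs in Section 2.2

*Proof of Lemma 1.* Put $u=m/L$, so that $ua=q/L^2$. By (2), each cluster has $3BD+1\le a/(2L)$ nodes outside its core, and each core has at least $a/2$ nodes.

**Step 1: orderings with few violations.** Suppose $N_0(\sigma)<u$. Call a cluster *spoiled* if one of its links is violated or one of its exit ports is the middle node of a violated switch. Fewer than $u$ clusters are spoiled. An unspoiled cluster satisfies $x_2\prec\dots\prec x_s$. In particular, its entry ports precede its core, and its core precedes its exit ports.

For each $\ell<L$, make the following definitions.

- The *early* clusters of layer $\ell+1$ are the $u$ unspoiled clusters whose cores start first. Let $t_\ell$ be the last of their starting positions.
- A cluster of layer $\ell$ is *watched* if it has an early watcher. By the choice of $H$, fewer than $u$ clusters of layer $\ell$ are unwatched.
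- A cluster of layer $\ell$ is *late* if it is unspoiled and watched, and its core ends after position $t_\ell$.

Let $X$ and $Z$ be late clusters of the same block, with $Z$ having the larger labels. Choose an early watcher $Y$ of $X$, and consider the corresponding switch $\langle y,x,z\rangle$. It is not violated, so $x\prec y$ or $x\prec z$.

If $x\prec y$, the core of $X$ would end before the core of $Y$ starts, hence before $t_\ell$. This is impossible because $X$ is late. Therefore $x\prec z$, and the core of $X$ precedes the core of $Z$. We have shown:

$(*)$ In each block, the union of the cores of the late clusters appears in increasing label order.

**Step 2: few late clusters imply closeness to the target.** Suppose also that there are fewer than $u$ late clusters in total. Call a cluster *ordinary* if it is not spoiled, early, late or unwatched. Fewer than $2u+2(L-1)u=2m$ clusters are not ordinary. Any single layer has fewer than $4u\le m$ of them, so every layer contains an ordinary cluster.

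The core of an ordinary cluster in layer $\ell$ starts after $t_{\ell-1}$ if $\ell>1$, and ends before $t_\ell$ if $\ell<L$. It follows that $t_1<\dots<t_{L-1}$. Thus nodes of ordinary cores in different layers are ordered as in $\sigma^\circ$.

The number of nodes outside ordinary cores is at most
$$2m(a+1)+Lm\cdot\frac a{2L}\le3ma=\frac{3q}L.$$
Pairs containing such a node form a fraction at most $6/L$ of all pairs. Pairs within a layer form a fraction at most $(\lceil q/L\rceil-1)/(q-1)\le1/L$. Hence $\operatorname{dist}(\sigma,\sigma^\circ)\le7/L$.

It remains to bound the weight of two classes of orderings: those with $N_0\ge u$, and those with $N_0<u$ and at least $u$ late clusters. Let $\mathbb E$ and $\mathbb P$ refer to a uniform ordering of $U$.

**Step 3: the weight of one cluster.** Let $N_C$ count the violated links of a cluster $C$ of size $s$. If $N_C=j$, then at most $j+1$ of the relations $x_i\prec x_{i+1}$ fail. By Lemma A1, at most $(j+2)^s\le2^{(j+1)s}$ relative orders of $C$ have this property.

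Since $w\ge4a$ and $s\le a+1$, we have $2^se^{-w/2}\le1/2$. Using $s\ge a/2$, we obtain
$$\mathbb E\,e^{-wN_C/2}\le\frac{2^s}{s!}\sum_{j\ge0}\big(2^se^{-w/2}\big)^j\le\frac{4^s}{s!}\le\Big(\frac{8e}a\Big)^s. \tag{A2}$$

**Step 4: many violations.** Since $N_0\ge\sum_CN_C$, independence, (A2) and (1) give
$$\mathbb E\big[e^{-wN_0}\mathbf 1\{N_0\ge u\}\big]\le e^{-wu/2}\Big(\frac{8e}a\Big)^q\le e^{-Mq/(2L^2)}\Big(\frac{8e}a\Big)^q=(2Qa)^{-q}.$$

**Step 5: many late clusters.** Fix a set $\mathcal A$ of $u$ clusters. Let $E_{\mathcal A}$ be the event that both of the following hold:

- The $3BD$ ports of each cluster in $\mathcal A$ appear in increasing order.
- In each block, the union of the cores of the clusters in $\mathcal A$ appears in increasing order.

By $(*)$, every ordering in the second class lies in some $E_{\mathcal A}$.

Write $c_C$ for the core size of $C$. Suppose a block contains $j$ clusters of $\mathcal A$. The number of ways to interleave their cores satisfies
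$$\frac{(\sum c_C)!}{\prod c_C!}\ge(j!)^{a/2}.$$
To see this, begin an interleaving with $\lceil a/2\rceil$ rounds, each taking one node from every core in an arbitrary order.

Let $j_1,j_2,\dots$ be the numbers of clusters of $\mathcal A$ in the $Lm/B$ blocks. By (A1) and (1),
$$\prod_i j_i!\ge\frac{u!}{(Lm/B)^u}\ge\Big(\frac B{eL^2}\Big)^u\ge(32eQ)^{2L^2u}.$$
Raising this to the power $a/2$ gives $\prod_i(j_i!)^{a/2}\ge(32eQ)^q$.

For a cluster of size $s=1+3BD+c_C$, we also have
$$\frac1{(3BD)!\,c_C!}\le\frac{2^{s-1}}{(s-1)!}\le\frac{4^s}{s!}\le\Big(\frac{8e}a\Big)^s.$$
The node sets ordered in $E_{\mathcal A}$ are disjoint, so
$$\mathbb P(E_{\mathcal A})\le(32eQ)^{-q}\prod_{C\in\mathcal A}\Big(\frac{8e}a\Big)^{|C|}.$$

The event $E_{\mathcal A}$ is independent of the relative orders of the clusters outside $\mathcal A$. Apply (A2) to those clusters, and sum over the at most $2^q$ choices of $\mathcal A$. The second class then contributes at most
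$$2^q(32eQ)^{-q}(8e/a)^q=(2Qa)^{-q}$$
to $\mathbb E\,e^{-wN_0}$. Adding Step 4 and multiplying by $q!$ proves the lemma. ∎

### A3 Proofs in Section 3

#### A3.1 Proof of Proposition 1

We omit the source index where it is clear. Let $r_{ij\cdot S}$ and $\widehat r_{ij\cdot S}$ denote population and sample partial correlations. Define
$$g(i,j\mid S)=-\nu\log(1-\widehat r_{ij\cdot S}^{\,2})\ge0,$$
which is symmetric in $i$ and $j$. The standard identity for residual variances gives
$$\phi_j(S\cup\{i\})-\phi_j(S)=g(i,j\mid S)-\lambda. \tag{A3}$$

**Concentration.** All variables are centered Gaussian with variance at most three. By Bernstein's inequality, each entry of a sample covariance matrix deviates from its mean by more than $t\le1$ with probability at most $2e^{-c'nt^2}$, for an absolute constant $c'>0$. There are at most $p^3$ entries over all sources. Thus, with probability at least $1-p^{-1}$, all deviations are $O(\sqrt{\log p/n})$. We work on this event.

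Only finitely many matrices occur as principal submatrices of order at most $d+3$ of the population covariances, and all are positive definite. Partial correlations are smooth functions near these matrices. Hence
$$|\widehat r_{ij\cdot S}-r_{ij\cdot S}|=O(\sqrt{\log p/n})$$
uniformly over $|S|\le d+1$, and the nonzero values of $r_{ij\cdot S}$ are bounded away from zero. There are therefore constants $C_1,\beta>0$ such that
$$g(i,j\mid S)\le C_1\log p\ \text{ if }r_{ij\cdot S}=0,\qquad g(i,j\mid S)\ge\beta n\ \text{ otherwise}. \tag{A4}$$
Take $C_*$ large enough that (C) implies
$$\lambda\le2c_0\log p,\qquad\beta n\ge3\lambda,\qquad w\ge\max\{\lambda/2,\ (d+3)\log p\}.$$

**Selection of parents.** Fix $\sigma$ and $j$. Let $S^*$ be the support of the population regression of $j$ on its predecessors. This is its parent set in the minimal I-map, and $|S^*|\le2$. Let $S\ne S^*$ be a set of at most $d$ predecessors.

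Deleting an element outside $S^*$ from a superset of $S^*$ raises the score by at least $w$, by (A3) and (A4). If $S^*\not\subseteq S$, pass from $S$ to $S\cup S^*$ by at most two additions. The last added variable has a nonzero regression coefficient, so the additions raise the score by at least $\beta n-2\lambda\ge w$. In either case,
$$\phi_j(S^*)\ge\phi_j(S)+w. \tag{A5}$$
Thus $\widehat G_\sigma$ is the minimal I-map.

**Part (1).** A triple has three marginal correlations and three partial correlations. Direct calculation shows that exactly one of the six vanishes. It is $r_{yz\cdot x}$ for a path $\langle y,x,z\rangle$, and $r_{yz}$ for a collider $[y,z;x]$. Let $g_T$ be the corresponding value of $g$.

If $\sigma$ violates $T$, its minimal I-map is complete on $T$. The score of a complete DAG on $T$ is
$$F_T=-3\lambda-\nu\log\big(n^3\det\widehat\Sigma_T\big),$$
where $\widehat\Sigma_T$ is the sample covariance matrix of $T$. This does not depend on the ordering.

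If $\sigma$ does not violate $T$, the minimal I-map omits exactly the edge between $y$ and $z$. By (A3), its score on $T$ is $F_T+\lambda-g_T$. Isolated nodes contribute constants. This proves (4) with $w_T=\lambda-g_T$.

**Part (2).** The triples of one source are disjoint, and a uniform ordering leaves each unviolated with probability at least $1/3$. Under $\pi^{(k)}$, each is therefore violated with probability at most $2e^{-w}$. A union bound gives $pe^{-w}\le p^{-2}$.

**Part (3).** The sum over DAGs factors over nodes. Each node has at most $p^d$ possible parent sets. By (A5), the product of the sums over all sources exceeds the product of the maxima by a factor at most
$$(1+p^de^{-w})^{Kp}\le e^{1/p}.\qquad∎$$

In the remaining proofs we work on the event of Proposition 1. We write $W(\sigma)$ for the right side of (4) and put $\mathcal Z=\sum_\sigma W(\sigma)$. Thus
$$e^{-\lambda N(\sigma)}\le W(\sigma)\le e^{-wN(\sigma)}.$$

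#### A3.2 Proof of Theorem 1

**The model.** Set $L=\lceil8/\delta\rceil$ and $Q=512e^2L$, and define $D,M,B$ by (1). Put
$$A=8BDL,\qquad b=2LA,\qquad U=\{b+1,\dots,p\},\qquad q=p-b.$$
Take $m=BL\lfloor q/(BL^2A)\rfloor$. For large $p$ we have $A\le a\le2A$. Apply the construction of Section 2.2 to the restriction of $\sigma^\circ$ to $U$.

Define a map $f:\{2,\dots,p\}\to[p]$ as follows.

- For $j\ge2$, map the $i$th node of $C_{\ell,j}$ to the $i$th node of $C_{\ell,\lfloor j/2\rfloor}$. This node exists because cluster sizes are nonincreasing in $j$.
- Map the nodes of $C_{1,1},\dots,C_{L,1}$ injectively into $[b]$. There are at most $2LA=b$ of them.
- For $2\le x\le b$, set $f(x)=x-1$.

Then $f(x)<x$, and each node has at most two preimages. Add to the model the *tree paths* $\langle f(x),x,x+1\rangle$ for $2\le x<p$, and the single collider $[1,2;3]$.

Each node lies in at most four tree paths, so each tree path meets at most nine others. Greedy coloring distributes them among ten sources. The links use three more sources. The switches and $[1,2;3]$ share one, since $1,2,3\notin U$. Hence $K=14$.

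**The modes.** Suppose $N(\sigma)=0$. We show by downward induction that $\sigma(j)=j$ for $j\ge3$. Assume this for all positions after $j$, so that $x=\sigma(j)$ is the last node among $[j]$.

If $2\le x<j$, then both $f(x)$ and $x+1$ precede $x$, violating a tree path. If $x=1$, then $3\prec1$, violating $[1,2;3]$. Therefore $x=j$, and $\mathcal M=\mathcal S^*$.

**Orderings with one violation.** Give $C_{\ell,j}$ the level $\lfloor\log_2j\rfloor$, and put $h=\lfloor\log_2m\rfloor$. Let $\mathcal F$ consist of the orderings with the following properties.

- The layers appear in the order $V_1,\dots,V_L$, followed by $b,b-1,\dots,1$.
- Within each layer, the levels appear in the order $h,h-1,\dots,0$.
- Each cluster appears in increasing label order.

These orderings violate no link or switch. They satisfy $x\prec f(x)$ for all $x\ge2$, so they violate no tree path. Their only violated triple is $[1,2;3]$.

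Let $n_{\ell,i}\le2a\,2^i$ be the number of nodes in level $i$ of layer $\ell$. Since $\sum_{i=0}^h2^i(h+1-i)\le2^{h+2}\le4m$, we have
$$\sum_{\ell,i}n_{\ell,i}(h+1-i)\le8Lam=8q.$$
Apply (A1) with $\theta_{\ell,i}=2^{i-h-1}/L$. This gives $\prod_{\ell,i}n_{\ell,i}!\ge q!\,(256L)^{-q}$. Each cluster has $|C|!\le(2a)^{|C|}$, and therefore
$$|\mathcal F|=\frac{\prod_{\ell,i}n_{\ell,i}!}{\prod_C|C|!}\ge q!\,(512La)^{-q},\qquad \mathcal Z\ge e^{-\lambda}|\mathcal F|. \tag{A6}$$

**Part (1).** For large $p$, we have $w\ge Ma$. If $\sigma\notin\mathcal S^*$, then $N(\sigma)\ge1$ and $N(\sigma)\ge N_0(\sigma)$. Consequently,
$$W(\sigma)\le e^{-wN(\sigma)}\le e^{Ma-w}\,e^{-MaN_0(\sigma)}.$$

Pairs meeting $[b]$ form a fraction at most $2b/p\le1/L$ of all pairs. Hence $\operatorname{dist}(\sigma,\sigma^\circ)>\delta$ implies that the restrictions to $U$ have distance greater than $7/L$. Each ordering of $U$ has at most $p^b$ extensions to $[p]$.

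Lemma 1, applied with penalty $Ma$, and (A6) now give
$$\pi\{\sigma\notin\mathcal S^*:\operatorname{dist}(\sigma,\sigma^\circ)>\delta\}\le\frac{e^{Ma-w}\,p^b\,(Qa)^{-q}}{e^{-\lambda}(512La)^{-q}}=e^{Ma}p^{C_1+b}e^{-2q}.$$
This is at most $e^{-p}$ for large $p$, because $M$, $a$ and $b$ are bounded.

**Part (2).** By (A6), there is a constant $C_3$ such that
$$|\mathcal F|\ge p!\,C_3^{-p}. \tag{A7}$$
If $c_0\le p-Cp/\log p$, then $e^\lambda\le\sqrt{1+\alpha/\gamma}\;p^pe^{-Cp}$. Thus
$$\pi(\mathcal S^*)=\frac2{\mathcal Z}\le\frac{2e^\lambda C_3^p}{p!}\le2\sqrt{1+\alpha/\gamma}\,\big(C_3e^{1-C}\big)^p.$$
For a sufficiently large constant $C$, this is at most $e^{-p}$. ∎

#### A3.3 Proof of Theorem 2

**The model.** Set $L=\lceil7/\delta\rceil$. Choose $Q$ so that $Q\ge8e^5LM$, which is possible because $M$ grows only logarithmically in $Q$. Since $\lambda\le2c_0\log p\le2cp$, we may choose $c$ small enough that
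$$\lambda<\frac{2Mp}{BL^2},\qquad\lambda L\le p.$$

Let $m$ be the smallest multiple of $BL$ for which $a=p/(Lm)\le\lambda/(2M)$. The first inequality above gives $m\ge2BL$. Minimality of $m$ then yields
$$\frac\lambda{4M}\le a\le\frac\lambda{2M}. \tag{A8}$$
Since $\lambda\ge\log p$, condition (2) holds for large $p$.

Apply Section 2.2 with $U=[p]$ and $\sigma^\circ=\sigma^{\rm rev}$. The layers and clusters are intervals of labels, so every link is a collider of Example 1. Take the three sources of that example, and put the switches in a fourth. Then (E) holds and $N\ge N_0$.

**Upper bound away from the target.** By (A8), we have $w\ge\lambda/2\ge Ma$. Lemma 1 gives
$$\sum_{\sigma:\ \operatorname{dist}(\sigma,\sigma^{\rm rev})>\delta}W(\sigma)\le p!\,(Qa)^{-p}. \tag{A9}$$

**Lower bound on the normalizing constant.** Put $s=\lceil\lambda\rceil\le2\lambda$. Cut the layers into intervals of at most $s$ labels, using at most $p/s+L$ intervals in total. Consider the orderings that list $V_1,\dots,V_L$ in this order and list each interval in increasing order. By (A1), their number is at least
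$$s^{-p}\prod_\ell|V_\ell|!\ge p!\,(Ls)^{-p}.$$

They violate no switch. They can violate $[x-1,x;x+1]$ only if $x+1$ is one of the first two labels of its interval. Each therefore has weight at least
$$\exp\{-2\lambda(p/s+L)\}\ge e^{-4p}.$$
Using (A8), we obtain
$$\mathcal Z\ge p!\,(2e^4L\lambda)^{-p}\ge p!\,(8e^4LMa)^{-p}.$$
Dividing (A9) by this bound gives at most $e^{-p}$, by the choice of $Q$. ∎

#### A3.4 Proof of Corollary 1

Put $h=\lfloor p/3\rfloor$, and let source 5 consist of the paths $\langle v,v+h,v+2h\rangle$ for $1\le v\le h$.

Under $\pi^{(5)}$, the four nonviolating orders of a path are equally likely. Its two edges have the true direction in one and three of these orders, respectively. The first claim follows from Proposition 1(2).

For large $p$, the nodes $v$ and $v+h$ lie in different layers. The orderings used to bound $\mathcal Z$ in Section A3.3 thus satisfy $v+h\prec v$, and they violate no new triple. The inequality $N\ge N_0$ also remains true. Hence Theorem 2 holds for the five-source model.

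Suppose $\operatorname{dist}(\sigma,\sigma^{\rm rev})\le\delta$, and put $\Delta_v=|\sigma^{-1}(v)-(p+1-v)|$. The displacement $\Delta_v$ is at most the number of discordant pairs containing $v$. Therefore $\sum_v\Delta_v\le\delta p^2$, as in Diaconis and Graham (1977).

A true edge $v\to v+h$ can belong to $\widehat G^{(5)}_\sigma$ only if $v\prec v+h$, which forces $\Delta_v+\Delta_{v+h}>h$. Each node meets at most two true edges. Thus at most $2\delta p^2/h$ of the $2h$ true edges are recovered. The true positive rate is at most $\delta p^2/h^2\le10\delta$ for large $p$. All other orderings have total probability at most $e^{-p}$. ∎

#### A3.5 Proof of Proposition 2

We have $\mathcal Z\ge1$. If $c_0\ge p$, then for large $p$,
$$1-\pi(\mathcal M)\le p!\,e^{-w}\le p!\,p^{C_1-p}\le e^{-p/2}.$$

Under (E), we have $\mathcal M=\mathcal S^*$, and each arrow $x\to x+1$ with $x\ge2$ belongs to a collider with head $x+1$. These colliders are distinct. An ordering with $N(\sigma)=r$ therefore fails at most $r+1$ of the relations $x\prec x+1$, for $1\le x<p$.

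By Lemma A1, there are at most $(r+2)^p\le3^{rp}$ such orderings when $r\ge1$. Since $w\ge2p-C_1\log p$, for large $p$ we get
$$1-\pi(\mathcal S^*)\le\sum_{r\ge1}(3^pe^{-w})^r\le e^{-p/2}.\qquad∎$$

### A4 Proofs in Section 4

#### A4.1 Proof of Proposition 3

For $j=p,p-1,\dots,2$, move node $j$ to position $j$ if it is not already there. After this step, all nodes $j,\dots,p$ occupy their true positions.

Any triple containing $j$ now has its largest label last, so it is not violated. Every other triple keeps its relative order. The set of violated triples can only shrink, and (4) proves the claim. ∎

#### A4.2 Proof of Theorem 3

We use the standard bottleneck argument (Levin and Peres, 2017, Section 7.2). Let $\mathcal R=\mathbb S^p\setminus\mathcal S^*$. Every $\sigma\in\mathcal R$ has $W(\sigma)\le e^{-w}$. Moreover, $\mathcal R$ contains the set $\mathcal F$ of Section A3.2, whose members have weight at least $e^{-\lambda}$. By (A7),
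$$\max_{\sigma\in\mathcal R}\frac{\pi(\sigma)}{\pi(\mathcal R)}\le\frac{e^{\lambda-w}}{|\mathcal F|}\le\frac{p^{C_1}C_3^p}{p!}\le\frac{C_2^p}{p!}$$
for a suitable constant $C_2$.

The initial distribution is bounded pointwise by $\pi/\pi(\mathcal R)$. By stationarity, the same bound holds at all later times. Each step therefore moves from $\mathcal R$ to $\mathcal S^*$ with probability at most
$$\sum_{\sigma\in\mathcal R}\frac{\pi(\sigma)}{\pi(\mathcal R)}\,P(\sigma,\mathcal S^*)\le\frac{\Gamma(P)\,C_2^p}{p!}.$$
A union bound over $t$ steps proves (1).

If $c_0\ge p$, Proposition 2 gives $\pi(\mathcal S^*)\ge3/4$ for large $p$. At the mixing time, the chain is thus in $\mathcal S^*$ with probability at least $1/2$ from every initial distribution. Comparing with (1) proves (2). ∎
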